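# Event-Triggered Distributed Optimization with Diminishing Gain over Directed Networks: A Log-Squared Barrier for Anonymous Triggers

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how many broadcasts the diminishing-gain algorithm of Xian, Tao, Liu, Wang and Zhao needs to guarantee accuracy $\varepsilon$, when its gain and trigger may be redesigned. Costs are smooth and strongly convex, and the count is a worst case over bounded instances of all dimensions. The optimal order is $1/\varepsilon$ for a common nonincreasing threshold. It is $\ln^2(1/\varepsilon)$ for deterministic triggers that treat all agents and all coordinates alike, and $\ln(1/\varepsilon)$ for unrestricted triggers. The original exponential threshold needs $\exp(\Omega(1/\varepsilon))$ broadcasts. The lower bounds hold on the directed cycle of three agents, along a sequence $\varepsilon\to0$. The upper bounds hold on every fixed strongly connected digraph. They use a common clock and parameters tuned to the graph and the cost class. The logarithmic bound also uses agent numbering and the exact weights.

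## I. INTRODUCTION

In a distributed optimization problem (DOP), agents minimize the sum of their private costs by exchanging messages with neighbors. The basic method adds a local gradient term to a consensus term [2], and becomes exact when the gradient gain decreases to zero. For smooth strongly convex costs, suitable gains give error $O(1/t)$ [3], hence $O(1/\varepsilon)$ communication rounds. Unbalanced digraphs can be handled by learning balancing weights [4].

Event-triggered distributed optimization algorithms (ETDOAs) try to save messages by broadcasting a state only when it has moved by more than a threshold. Decaying thresholds were used for consensus in [5], and nonincreasing gains and thresholds for gradient-push in [6]. The ETDOA of Xian et al. [1] combines a diminishing gain, an exponential threshold and a scalar balancing estimator. It needs neither division nor agent numbering. Its number of broadcasts is not estimated in [1].

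Other dynamics are known to do better than $1/\varepsilon$. An extra integrator or gradient tracker gives exponential convergence with sampled communication [7], [8]. NEAR-DGD$^+$ alternates constant-size gradient steps with ever longer consensus loops and uses $O(\ln^2(1/\varepsilon))$ rounds [9]. The general lower bounds [10], [11] are of order $\ln(1/\varepsilon)$, so they do not separate diminishing-gain methods from the others.

This paper keeps the dynamics of [1], with the estimator also sampled, and keeps its conditions on the gain. It asks how far the number of broadcasts can be reduced. The contributions are as follows.

First, a lower bound of order $\ln^2(1/\varepsilon)$ is proved for every admissible gain and every anonymous trigger. Here "anonymous" means deterministic, identical for all agents and invariant under permutations of the coordinates. To the author's knowledge, this is the first bound for diminishing-gain dynamics that exceeds the order in [10], [11] while allowing state-dependent broadcast times.

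Second, this order is attained by restarting the exponential threshold of [1]. Raising the threshold is essential: a common nonincreasing threshold cannot beat $1/\varepsilon$, and a purely exponential one costs $\exp(\Omega(1/\varepsilon))$.

Third, numbered agents that know the graph need only $O(\ln(1/\varepsilon))$ broadcasts, which is optimal. Thus a diminishing gain is compatible with linear convergence in the number of broadcasts, and anonymity costs one logarithmic factor.

All lower bounds concern the directed three-agent cycle and a worst case over all dimensions. They are asserted for arbitrarily small $\varepsilon$, and for all small $\varepsilon$ only where stated. The upper bounds hold on any fixed strongly connected digraph, with a common clock and tuned parameters.

Section II states the problem. Section III proves the lower bounds and then gives the matching designs. Section IV works out an example, and Section V concludes.

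*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\Pi=I_N-\mathbf 1\mathbf 1^T/N$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_n$. A bar denotes the average over agents. Derivatives of norms are upper right derivatives. The letter $C$ and the symbol $O(\cdot)$ stand for constants that may depend on the graph, the cost class and the design. They never depend on the instance, its dimension, time or $\varepsilon$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theory

Let $\mathscr A=[a_{ij}]$ be the nonnegative adjacency matrix of a loopless digraph on $N\ge2$ agents, where $a_{ij}>0$ means that $i$ hears $j$. Put $d_i^{out}=\sum_ja_{ji}$ and $\mathscr L=\operatorname{diag}(d_i^{out})-\mathscr A$.

*Assumption 1:* The digraph is fixed and strongly connected, and every agent knows its out-degree.

The following facts are standard; see [12].

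1. There is a positive vector $\phi$ with $\mathscr L\phi=0$ and $\mathbf 1^T\phi=N$. With $\Phi=\operatorname{diag}(\phi)$, the matrix $M=\mathscr L\Phi$ satisfies $M\mathbf 1=0$ and $\mathbf 1^TM=0$.
2. There is $\lambda>0$ such that $y^TMy\ge\lambda\|y\|^2$ and $\|e^{-\mathscr Lt}y\|\le Ce^{-\lambda t}\|y\|$ whenever $\mathbf 1^Ty=0$.
3. Every proper principal submatrix $B$ of $\mathscr L$ or $M$ has $\det B>0$, and $e^{-Bt}$ is entrywise nonnegative and decays exponentially.

The *triangle* is the cycle $1\to2\to3\to1$ with unit weights. Its indices are read modulo 3.

### B. Problem statement

An *instance* consists of a dimension $n$, costs $h_i:R^n\to R$ and initial states $x_i(0)$. Let $x^*$ minimize $\sum_ih_i$. Fix positive constants $\mu\le\ell$ and $R_0$.

*Assumption 2:* Each $h_i$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient, and $\|x_i(0)\|$, $\|x^*\|$, $\|\nabla h_i(x^*)\|\le R_0$. The dimension is unrestricted.

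The ETDOA is

$$\dot x_i=-\alpha(t)\nabla h_i(x_i)+v_i,\qquad v_i=-d_i^{out}\tilde\gamma_i\tilde x_i+\sum_ja_{ij}\tilde\gamma_j\tilde x_j,\tag{1a}$$

$$\dot\gamma=-\mathscr L\tilde\gamma,\qquad\gamma(0)=\mathbf 1.\tag{1b}$$

A tilde denotes the most recently broadcast value, and all variables are broadcast at $t=0$. As in [1], a gain $\alpha$ is *admissible* if it is positive, continuous and nonincreasing, with $\alpha(t)\to0$ and $\int_0^\infty\alpha=\infty$.

A *design* is an admissible gain together with a deterministic causal trigger that produces finitely many broadcasts in bounded time. It may depend on the graph and on $\mu,\ell,R_0$. Two special kinds are considered.

- A design is *anonymous* if all agents use one rule. Its inputs are the time, the agent's cost, degrees and history, and the received messages with their weights but without sender labels. Its decisions must not change when the coordinates of $R^n$ are permuted in all these inputs.
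- A *threshold design* has a right-continuous function $\theta(t)\in(0,\infty]$. It broadcasts $x_i$ as soon as $\|x_i-\tilde x_i\|\ge\theta(t)$, and $\gamma_i$ as soon as $|\gamma_i-\tilde\gamma_i|\ge\theta(t)$. Every threshold design is anonymous.

For a given design, let $E(t)$ be the supremum of $\|x_i(t')-x^*\|$ over all instances, all agents and all $t'\ge t$. Accuracy $\varepsilon$ is guaranteed from the time $T(\varepsilon)=\inf\{t:E(t)\le\varepsilon\}$. The quantity studied is

$$K(\varepsilon)=\sup_{\text{instances}}\#\{\text{broadcasts in }[0,T(\varepsilon)]\},$$

with $K(\varepsilon)=\infty$ if $T(\varepsilon)=\infty$.

*Remark 1:* In [1], equation (1a) contains $\gamma_j$ instead of $\tilde\gamma_j$. The sampled value is used here so that every transmission is counted. The initialization $\gamma(0)=\mathbf 1$ is allowed by [1, Remark 1]. On the triangle $\gamma\equiv\tilde\gamma\equiv\mathbf 1$, and both versions reduce to

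$$\dot x_i=-\alpha\nabla h_i(x_i)+\tilde x_{i-1}-\tilde x_i.\tag{2}$$

The lower bounds therefore apply to both.

The next lemma shows that anonymous agents can be forced to broadcast together. Given an instance on the triangle with costs $f_i$ and initial states $\xi_i$, define its *symmetrization* by

$$h_i(x^0,x^1,x^2)=\sum_{c=0}^2f_{i+c}(x^c),\qquad x_i(0)=(\xi_i,\xi_{i+1},\xi_{i+2}).$$

*Lemma 1:* Under an anonymous design, the agents of a symmetrized instance broadcast simultaneously, and $x_i^c=x_{i+c}^0$. The blocks $x_i^0$ solve (2) for the original instance with these broadcast times.

***Proof:*** Advancing the agent index has the same effect on the data as shifting the three blocks. By uniqueness of solutions, this symmetry persists until the next broadcast. The agents' inputs to the rule then differ only by permutations of coordinates, so they decide alike. Induction over the broadcasts completes the proof. ■

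## III. BROADCAST COMPLEXITY OVER DIRECTED NETWORKS

### A. Lower bounds

In this subsection the graph is the triangle and $(\mu,\ell,R_0)=(1,5,4)$. The bounds extend to any larger cost class.

Suppose that the states are broadcast simultaneously at $0=t_0<t_1<\cdots$. Define

$$A_k=e^{-\int_{t_k}^{t_{k+1}}\alpha},\qquad\tau_k(t)=\int_0^{t-t_k}e^{-\int_{t-s}^t\alpha}\,ds,\qquad\tau_k=\tau_k(t_{k+1}).$$

Since $\alpha$ decreases to zero, $\tau_k(t)$ is nondecreasing and unbounded in $t$. Moreover,

$$0\le1-A_k\le\alpha(t_k)\tau_k.\tag{3}$$

Two scalar instances are used repeatedly. Put $b=(1,-1,0)$.

*Instance W* has costs $w^2/2$ and $w(0)=b$. The sum $\sum_jw_j$ stays zero. With $\omega=e^{2\pi\mathrm i/3}$, the number $\zeta=\sqrt{2/3}\sum_j\omega^jw_j$ therefore satisfies $|\zeta|=\|w\|$. It obeys $\dot\zeta=-\alpha\zeta-\nu\tilde\zeta$, where $\nu=1-\omega=(3-\mathrm i\sqrt3)/2$. Hence

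$$\zeta(t_{k+1})=(A_k-\nu\tau_k)\zeta(t_k),\qquad|A_k-\nu\tau_k|\ge\max\Big\{\frac{\sqrt3}2\tau_k,\ \frac{A_k+\tau_k}4\Big\}.\tag{4}$$

The first bound comes from the imaginary part. The second follows from $16|A-\nu\tau|^2-(A+\tau)^2=15A^2-50A\tau+47\tau^2\ge0$.

*Instance Z* has costs $(z-b_i)^2/2$ and $z(0)=0$. Its minimizer is 0, and

$$\dot z_1=\alpha(1-z_1)+\tilde z_3-\tilde z_1.\tag{5}$$

*Theorem 1:* On the triangle, every threshold design with finite nonincreasing $\theta$ satisfies $\limsup_{\varepsilon\to0}\varepsilon K(\varepsilon)\ge1/20$.

***Proof:*** *Step 1: broadcasts never become rare.* Run the symmetrization of W. By Lemma 1, each agent's measurement error is $|\zeta(t)-\zeta(t_k)|$, which is at least $\sqrt3\,\tau_k(t)|\zeta(t_k)|$. Since $\zeta(t_k)\ne0$ by (4), there are infinitely many broadcasts.

The jumps $\Delta_k=|\zeta(t_{k+1})-\zeta(t_k)|$ satisfy $\theta(t_{k+1})\le\Delta_k\le\theta(t_k)$, so they are nonincreasing. By (3) and (4),

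$$\tfrac32\tau_{k+1}\tau_k|\zeta(t_k)|\le\Delta_{k+1}\le\Delta_k\le(\sqrt3+\alpha(t_k))\tau_k|\zeta(t_k)|.$$

Once $\alpha(t_k)\le1/4$, this gives $\tau_{k+1}\le4/3$. An interval of length at least 2 would have $\tau_{k+1}\ge4(1-e^{-1/2})>4/3$. All late intervals are therefore shorter than 2. Consequently,

$$K(\varepsilon)\ge T(\varepsilon)/2-C,\qquad\theta(t)\le2E(t-4)\ \text{ for large }t.\tag{6}$$

The second inequality holds because $[t-4,t]$ contains two consecutive broadcast times.

*Step 2: convergence in time is slow.* Suppose that $E(t)\le1/(10t)$ for all large $t$. By (6), all measurement errors are eventually at most $1/(5(t-4))$. On Z, equation (5) then gives, for large $t$,

$$\tfrac23\alpha\le\dot z_1+\frac3{5(t-4)}.$$

Thus $\int_0^t\alpha\le0.9\ln t+C$. The instance $h_i=x^2/2$, $x_i(0)=1$ has $\bar x(t)=e^{-\int_0^t\alpha}\ge t^{-0.9}/C$, a contradiction.

Hence $E(t)>1/(10t)$ for arbitrarily large $t$. At such times $T(1/(10t))\ge t$, and (6) proves the claim. ■

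*Corollary 1:* On the triangle, take any admissible gain and the trigger of [1], with possibly different state thresholds bounded by $ce^{-\upsilon t}$, where $c,\upsilon>0$. Then $\limsup_{\varepsilon\to0}\varepsilon\ln K(\varepsilon)\ge\upsilon/20$.

***Proof:*** The bound on measurement errors used in Step 2 now holds automatically. So there are arbitrarily large $t$ with $E(t)>2\varepsilon$, where $\varepsilon=1/(20t)$. On some instance, an agent must move by more than $\varepsilon$ within $[t,T(\varepsilon)]$. Between two of its broadcasts it moves by at most $2ce^{-\upsilon t}$ there. Hence $K(\varepsilon)+1\ge\varepsilon e^{\upsilon/(20\varepsilon)}/(2c)$. ■

The main lower bound uses a chain whose links alternate between agents, as in [10], [11]. The links have dead zones, a device used in [13]. Here their forces are also capped, and the chain runs alongside W and Z.

For $m\ge2$, the instance $\mathscr I_m$ has variables $(w,z,u)\in R^{2+m}$ and initial states $(b_i,0,0)$. Its costs are

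$$f_i=\tfrac12w^2+\tfrac12(z-b_i)^2+\tfrac12\|u\|^2+\begin{cases}\sum_{j\text{ odd}}\psi_j(u_j-u_{j+1}-c_j),&i=1,\\ \sum_{j\text{ even}}\psi_j(u_j-u_{j+1}-c_j),&i=2,\\ -(1-4^{-m})u_1,&i=3.\end{cases}$$

The sums run over $1\le j\le m-1$, and

$$\psi_j(0)=0,\qquad\psi_j'(s)=\min\{2\max(s,0),\,4^{-j}\},\qquad c_j=4^{-j-1}+\tfrac124^{-m}.$$

The term $\psi_j$ is called *link $j$*. Let $\sigma_j$ be the first time at which the coordinate $u_j$ of its owner reaches $c_j$.

*Lemma 2:* The instance $\mathscr I_m$ and its symmetrization satisfy Assumption 2. For any broadcast times, the following hold on $\mathscr I_m$.

(i) Up to time $\sigma_j$, link $j$ exerts no force and all agents have $u_{j+1}=\dots=u_m=0$. In particular, their errors are at least $4^{-j-1}$.

(ii) If $\sigma_{j+1}<\infty$, then a state is broadcast in $(\sigma_j,\sigma_{j+1})$.

Consequently, every design on the triangle has $K(\varepsilon)\ge\log_4(1/\varepsilon)-3$.

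***Proof:*** The links of one agent act on disjoint pairs of coordinates, so $f_i$ is 1-strongly convex with 5-Lipschitz gradient. At the point $u_j^*=4^{-j}$, link $j$ has derivative $F_j=4^{-j}-4^{-m}$. Use the same formula for $F_0$ and $F_m$. The $u_j$-derivative of $\sum_if_i$ is then $3\cdot4^{-j}+F_j-F_{j-1}=0$. Thus the minimizer is $(0,0,u^*)$. All norms in Assumption 2 are at most 2, and at most $2\sqrt3$ after symmetrization.

While the owner of link $j$ has $u_j\le c_j$, zero solves the equations for all coordinates beyond $j$. Uniqueness gives (i).

The owner of link $j+1$ does not own link $j$. Its coordinates $u_{j+1},u_{j+2}$ therefore stay zero as long as all held values of these coordinates are zero. This lasts until the first broadcast after $\sigma_j$, which gives (ii).

Finally, for $\varepsilon<1/16$ let $m$ be the largest integer with $4^{-m}>\varepsilon$. Then $\sigma_{m-1}\le T(\varepsilon)$ by (i), and $K(\varepsilon)\ge m-2$ by (ii). For larger $\varepsilon$ the bound is trivial. ■

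*Theorem 2:* On the triangle, every anonymous design satisfies

$$\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\ln^2(1/\varepsilon)}\ge\frac1{50}.$$

More precisely, if $K(\varepsilon)\le\eta\ln^2(1/\varepsilon)$ for all small $\varepsilon$, then

$$\liminf_{\varepsilon\to0}\frac{K(\varepsilon)}{\ln^2(1/\varepsilon)}\ge\frac1{2500\,\eta}.$$

***Proof:*** The first claim follows from the second, which is contradictory for $\eta<1/50$. For the second, the three parts of $\mathscr I_m$ play different roles. The coordinate $z$ forces the gain to be small. The chain then needs long intervals to advance, and $w$ makes long intervals cost broadcasts.

Run the symmetrization of $\mathscr I_m$ and consider the first block. By Lemma 1, its states are broadcast simultaneously at times $t_k$. There are infinitely many of these. Otherwise (5) eventually reads $\dot z_1=\alpha(1-z_1)+v$ with $v$ constant. Since $z_1\to0$ and $\alpha\to0$, this forces $v=0$. But then $\int\alpha=\infty$ gives $z_1\to1$.

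Put $r_k=e^{-\sqrt{k/\eta}}$. There is $k_*\ge1$, independent of $m$, such that $r_k\le1/4$ and $K(r_k)\le k$ for $k\ge k_*$. The interval $[0,t_k]$ contains more than $k$ broadcasts. Hence $t_k>T(r_k)$ and $E(t_k)\le r_k$ for $k\ge k_*$.

*Step 1: the gain is small.* Solving (5) gives

$$z_1(t_{k+1})=A_kz_1(t_k)+1-A_k+\tau_k\big(z_3(t_k)-z_1(t_k)\big).$$

Therefore

$$1-A_k\le2r_k(1+\tau_k),\qquad k\ge k_*.\tag{7}$$

*Step 2: long intervals cost broadcasts.* For $k\ge k_*$, inequality (7) gives $A_k+\tau_k\ge(1+\tau_k)/2$. For $k<k_*$, inequality (3) gives $A_k+\tau_k\ge1/(1+\alpha(0))$. Multiply the factors in (4), and use $|\zeta(t_{k+1})|\le\sqrt3/4\le|\zeta(0)|$ for $k\ge k_*$. This yields

$$\sum_{l=k_*}^k\ln(2+2\tau_l)\le(k+1)\ln16+C_0,\qquad C_0=k_*\ln(4+4\alpha(0)).\tag{8}$$

*Step 3: each link needs long intervals.* All $\sigma_j$ are finite by Lemma 2(i). Define $k_j$ by $t_{k_j}\le\sigma_j<t_{k_j+1}$. By Lemma 2(ii), the $k_j$ are strictly increasing, so $k_j\ge j-1$.

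Fix $j$ with $k_*+1\le j\le m-2$. Let $U(t)$ be the largest value of $|u_{j+1}|$ among the agents. Then $U(t_{k_j})=0$ and $U(\sigma_{j+1})\ge4^{-j-2}$. Up to $\sigma_{j+1}$, link $j+1$ is inactive and link $j$ exerts a force of at most $4^{-j}$. For $t\in[t_k,t_{k+1}]$ with $t\le\sigma_{j+1}$, variation of constants gives

$$U(t)\le(1+2\tau_k)U(t_k)+4^{-j}(1-A_k).$$

Put $V=1+4^jU/(2r_{k_j})$. For $k\ge k_j$, inequality (7) turns this into $V(t)\le(2+2\tau_k)V(t_k)$. Since $V$ grows from 1 to at least $1/(32r_{k_j})$,

$$\sum_{k=k_j}^{k_{j+1}}\ln(2+2\tau_k)\ge\sqrt{k_j/\eta}-\ln32.\tag{9}$$

*Step 4: summation.* Let $S_J=\sum_{j=k_*+1}^{J-1}\sqrt{k_j}$ for $k_*+1<J\le m-1$. When (9) is summed over these $j$, each $k$ occurs at most twice. Using (8) and $J-1\le k_J$ gives

$$S_J/\sqrt\eta\le k_J\ln8192+\ln256+2C_0.$$

Put $\kappa=1/(12\sqrt\eta)$, and note that $\ln8192<10$. Because $k_j\ge j-1$, there is $J_1$, independent of $m$, such that $k_J\ge\kappa S_J$ and $S_J\ge\kappa/9$ for $J_1\le J\le m-1$. For $J_1\le J\le m-2$ it follows that

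$$S_{J+1}\ge S_J+\sqrt{\kappa S_J}\ge\big(\sqrt{S_J}+\sqrt\kappa/3\big)^2.$$

Thus, for $m>J_1$,

$$k_{m-1}\ge\kappa S_{m-1}\ge\frac{(m-1-J_1)^2}{1296\,\eta}.$$

Take the largest $m$ with $4^{-m}>\varepsilon$. Then $\sigma_{m-1}\le T(\varepsilon)$, so $K(\varepsilon)\ge k_{m-1}$. Since $1296\ln^24<2500$, the theorem follows. ■

*Remark 2:* Anonymity was used only to make broadcasts simultaneous. Theorem 2 therefore also covers every synchronous trigger, even one computed centrally with full knowledge of the instance.

### B. Matching designs

From now on the graph and $\mu,\ell,R_0$ are arbitrary. Let $\xi=x-\mathbf 1\otimes x^*$, and let $\nabla h(x)$ stack the local gradients. With $e=\Phi^{-1}\operatorname{diag}(\tilde\gamma)\tilde x-x$, equation (1a) becomes

$$\dot x=-\alpha\nabla h(x)-M(x+e).\tag{10}$$

The fast designs alternate short active phases with long silent ones, in the manner of projective integration [14]. An active phase brings the held input $v_i$ close to a multiple of the local gradient minus the average gradient. In the silent phase, this input acts like the drift correction of [15], [16].

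Fix $0<s\le\mu/\ell^2$, and put $\rho=1-\mu s/4$ and $\alpha_k=\rho^k$. *Epoch* $k\ge1$ starts at time $T_k$ and has two parts:

- an *active phase* of length $D_k$, where $1\le D_k\le Ck$;
- a *silent phase* of length $s/\alpha_k$, without broadcasts.

The gain equals 1 up to $T_1$. It falls linearly from $\alpha_{k-1}$ to $\alpha_k$ on $[T_k,T_k+1]$ and is then constant until $T_{k+1}$. Each epoch adds at least $s$ to $\int\alpha$, so the gain is admissible.

Within epoch $k$, write

$$p=\bar x(T_k),\quad g_i=\nabla h_i(p),\quad R_k=\|\xi(T_k)\|,\quad\delta_k=\alpha_k(1+D_kR_k).$$

Let $y^\circ$ be the solution of $My^\circ=-\alpha_k\Pi g$ with zero average, so that $\|y^\circ\|\le C\delta_k$. The vector $q=x-\mathbf 1\otimes p-y^\circ$ has zero average at $T_k$, and (10) gives

$$\begin{aligned}\dot q&=-M(q+e)+f,\qquad v=\alpha_k\Pi g-M(q+e),\\ f&=-\alpha_k\mathbf 1\otimes\bar g-\alpha_k(\nabla h(x)-g)-(\alpha-\alpha_k)\nabla h(x).\end{aligned}\tag{11}$$

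*Lemma 3:* Let $\beta\in R^N$ have average 1, and let $s\le\mu/(\ell^2\max_i|\beta_i|)$. Let $k_0$ be independent of the instance, with $R_{k_0}\le C$. Suppose that every active phase $k\ge k_0$ ends with

$$\|x_i-p\|+\|v_i/\alpha_k-g_i+\beta_i\bar g\|\le C\delta_k\quad\text{for all }i.\tag{12}$$

Then for $k\ge k_0$ one has $R_k\le C\alpha_k$, and $\|\xi\|\le C\alpha_k$ throughout silent phase $k$.

***Proof:*** Use the scaled time $t'=\alpha_k(t-T_k-D_k)\in[0,s]$, and put $\chi_i=p-t'\beta_i\bar g$. Then

$$\frac{d(x_i-\chi_i)}{dt'}=-\big(\nabla h_i(x_i)-\nabla h_i(\chi_i)\big)-\big(\nabla h_i(\chi_i)-g_i\big)+\big(v_i/\alpha_k-g_i+\beta_i\bar g\big).$$

By convexity, the first term does not increase $\|x_i-\chi_i\|$. Hence

$$\|x_i-\chi_i\|\le\tfrac12\ell s^2|\beta_i|\|\bar g\|+C\delta_k.$$

Let $P_k=\|p-x^*\|$. Then $\|\bar g\|\le\ell P_k$. Since $s\le1/\ell$, a gradient step satisfies $\|p-s\bar g-x^*\|\le(1-\mu s)P_k$. Averaging over the agents at $t'=s$ gives

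$$P_{k+1}\le(1-\mu s/2)P_k+C\delta_k.$$

Also $\|\xi\|\le C_1P_k+C\delta_k$ throughout the silent phase, for a constant $C_1>0$. So $W_k=P_k+\mu sR_k/(16C_1)$ satisfies

$$W_{k+1}\le(1-7\mu s/16+C\alpha_kD_k)W_k+C\alpha_k.$$

Since $\sum_k\alpha_kD_k<\infty$ and $1-7\mu s/16<\rho$, it follows that $W_k\le C\alpha_k$. This gives both claims. ■

*Theorem 3:* Under Assumptions 1 and 2, the following hold as $\varepsilon\to0$.

(i) The threshold design $\alpha=2/(\mu(t+1))$, $\theta=1/(t+1)$ has $K(\varepsilon)=O(1/\varepsilon)$.

(ii) Use the epochs above with $T_1=0$, $0<\upsilon\le\lambda/4$ and $D_k=1+\upsilon^{-1}\ln(1/\alpha_k)$. The threshold

$$\theta(t)=\begin{cases}\alpha_ke^{-\upsilon(t-T_k)}&\text{in active phase }k,\\ \infty&\text{in silent phases}\end{cases}$$

gives $K(\varepsilon)=O(\ln^2(1/\varepsilon))$.

Neither design has Zeno behavior.

***Proof:*** Three observations serve both parts. First, $\gamma-\phi$ has zero sum and derivative $-\mathscr L(\gamma-\phi)+O(\theta)$. Second, whenever $\theta\le1$ and $\|\gamma-\phi\|\le C\theta$,

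$$\|\dot\gamma\|\le C\theta,\qquad\|e\|\le C\theta(1+\|\xi\|).\tag{13}$$

Third, while $\theta$ is decreasing, it loses at most a constant factor per unit time. If also $\|\dot x\|+\|\dot\gamma\|\le C\theta$, then successive broadcasts of a variable are at least $1/C$ apart.

*(i)* The first observation gives $\|\gamma-\phi\|\le C\theta$. The vectors $\nabla h(\mathbf 1\otimes x^*)$ and $Me$ have zero average, so

$$\tfrac12\tfrac d{dt}\|\xi\|^2\le-\lambda\|\Pi x\|^2+C\theta\|\Pi x\|(1+\|\xi\|)\le C\theta^2(1+\|\xi\|^2).$$

Thus $\|\xi\|\le C$, and projecting (10) gives $\|\Pi x\|\le C\theta$. Next,

$$\tfrac d{dt}\|\bar x-x^*\|\le-2\theta\|\bar x-x^*\|+C\theta^2.$$

Hence $\|\xi\|\le C\theta$ and $\|\dot x\|\le C\theta$. So $T(\varepsilon)=O(1/\varepsilon)$, and the broadcast rate is bounded.

*(ii) Estimator.* Measure $t$ from $T_k$. During the active phase,

$$\|\gamma-\phi\|\le Ce^{-\lambda t}\|\gamma(T_k)-\phi\|+C\theta.$$

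At its end, $e^{-\lambda t}\le\alpha_k^4$ and $\theta$ has fallen to $e^{-\upsilon}\alpha_k^2$. The velocity $-\mathscr L(\tilde\gamma-\phi)$ is then held for time $s/\alpha_k$. Therefore

$$\|\gamma(T_{k+1})-\phi\|\le C\alpha_k^3\|\gamma(T_k)-\phi\|+C\alpha_k.$$

It follows that $\|\gamma(T_k)-\phi\|\le C\alpha_k$. So (13) holds in every active phase.

*State.* In an active phase, (10) gives $\frac d{dt}\|\xi\|\le C\alpha_k+C\theta(1+\|\xi\|)$. Hence

$$\|\xi\|\le C(R_k+\alpha_kD_k)\le C(1+R_k).\tag{14}$$

In a silent phase, $\frac d{dt}\|\xi\|\le C\alpha_k+\|v\|$ with $\|v\|\le C(1+R_k)$. Over any fixed number of epochs, the states and velocities are thus bounded uniformly in the instance. So is the number of broadcasts, because $\theta$ has a positive lower bound there. This excludes Zeno behavior, and leaves only the epochs with $\alpha_k\ell\le\lambda/2$ to consider.

The average moves with speed at most $C\alpha_k\|\xi\|$. By (14) and $\alpha_kD_k^2\le C$, one has $\|\bar x-p\|\le C\delta_k$ in the active phase. Thus $\|\nabla h(x)-g\|\le\ell\|\Pi q\|+C\delta_k$. Also $|\alpha-\alpha_k|\le C\theta$, since the difference vanishes for $t\ge1$. Projecting (11) gives

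$$\tfrac d{dt}\|\Pi q\|\le-\tfrac\lambda2\|\Pi q\|+C\theta(1+R_k)+C\alpha_k\delta_k,$$

and therefore

$$\|\Pi q\|\le C(R_k+\alpha_k)e^{-\lambda t/2}+C\theta(1+R_k)+C\alpha_k\delta_k.\tag{15}$$

At the end of the active phase, (13)–(15) give $\|\Pi q\|+\|e\|\le C\alpha_k\delta_k$. By (11), condition (12) holds with $\beta=\mathbf 1$. Lemma 3 now yields $R_k\le C\alpha_k$, and hence $\delta_k\le C\alpha_k$.

*Count.* In an active phase $\alpha_k^2\le C\theta$, so (15) reduces to $\|\Pi q\|\le C\theta$. It follows that $\|\xi\|\le C\alpha_k$, and (11) gives $\|\dot x\|\le C\theta$. Epoch $k$ therefore contains $O(D_k)=O(k)$ broadcasts. The error is at most $C\rho^k$ throughout that epoch, so $O(\ln(1/\varepsilon))$ epochs suffice. Summing proves (ii). ■

To go below Theorem 2, the agents must broadcast at different times. A *schedule* is a finite time interval together with a finite list saying which agents broadcast at which times. Finite-time consensus by a choice of time-varying weights is well studied; see [17]. In the next lemma the weights are fixed and only the times are chosen.

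*Lemma 4:* Under Assumption 1, let $B=\mathscr L$ or $B=M$. There is a single schedule that takes every state $(y,\tilde y)$ of $\dot y=-B\tilde y$ with $\mathbf 1^Ty=0$ to $(0,0)$.

***Proof:*** The same claim, without the condition $\mathbf 1^Ty=0$, is proved for all proper principal submatrices. The argument is by induction on the size, starting from the empty matrix and ending with the full one.

Schedules act linearly, and for the full matrix they preserve $\mathbf 1^Ty$. It suffices to send each single state to zero by some schedule. Indeed, appending a schedule that annihilates a nonzero vector of the current image lowers the dimension of that image.

Write $y=(y_1,y')$ and, with notation local to this proof,

$$B=\begin{pmatrix}d&-b^T\\-c&B'\end{pmatrix},\qquad\kappa_1=b^TB'^{-1}c,\qquad\kappa_2=b^TB'^{-2}c,\qquad d_0=d-\kappa_1.$$

Here $d>0$ and $b,c\ge0$. The number $d_0=\det B/\det B'$ is positive for a proper submatrix and zero for the full matrix. The numbers $\kappa_1$ and $\kappa_2$ are the integrals over $t\ge0$ of $b^Te^{-B't}c$ and $t\,b^Te^{-B't}c$. So they are both zero or both positive.

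Put $P=b^TB'^{-1}y'$ and $Q=y_1+P$. Then

$$\dot P=\kappa_1\tilde y_1-b^T\tilde y',\qquad\dot Q=-d_0\tilde y_1.$$

For the full matrix, $b^T=\mathbf 1^TB'$, so $Q=\mathbf 1^Ty=0$.

To *relax* means to run the schedule for $B'$, of length $D'$, while agent 1 is silent. Afterwards $y'=\tilde y'=\tilde y_1B'^{-1}c$ is at rest, $P=\kappa_2\tilde y_1$, and $\dot y_1=-d_0\tilde y_1$.

It is enough to reach $y_1=Q=0$. From there, let agent 1 broadcast and then relax. This keeps $Q=0$ and gives $y'=0$, so $y_1=0$ too.

*Step 1.* Relax. For the full matrix, $y_1=-\kappa_2\tilde y_1$. For a proper submatrix with $\tilde y_1\ne0$, wait until $y_1\tilde y_1<0$. In all cases $y_1\tilde y_1\le0$ now holds, and $y_1=0$ implies $Q=0$.

If $y_1\ne0$, let agent 1 broadcast. Its velocity becomes $-d\tilde y_1^{\,new}+\kappa_1\tilde y_1^{\,old}$, which is nonzero and points toward zero. So $y_1$ crosses zero. If $Q=0$ at the crossing, the goal is reached. This always happens for the full matrix.

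*Step 2.* Otherwise $d_0>0$, and $Q/y_1\to+\infty$ on one side of the crossing. Let agent 1 broadcast at a time when $Q/y_1>1+\kappa_2+d_0D'$. By linearity, normalize to $\tilde y_1=1$. Relax again. Now $P=\kappa_2$, and $y_1>1$ decreases with speed $d_0$.

*Step 3.* Choose $r\in(0,1]$ with

$$\kappa_2d_0r=\kappa_1(1-r)(r+\kappa_2).$$

If $\kappa_2=0$, take $r=1$. Otherwise $r$ exists by the intermediate value theorem. Let agent 1 broadcast when $y_1=r$. After a further time $t$,

$$Q=r+\kappa_2-d_0rt,\qquad P=\kappa_2-\kappa_1(1-r)t.$$

Both vanish at $t=(r+\kappa_2)/(d_0r)$, where therefore $y_1=Q=0$. ■

*Theorem 4:* Under Assumptions 1 and 2, there is a design with $K(\varepsilon)=O(\ln(1/\varepsilon))$. Its broadcast times depend only on the agent's number, the weighted graph, $\mu$ and $\ell$.

***Proof:*** First broadcast the estimator by the schedule of Lemma 4 for $\mathscr L$. Applied to $\gamma-\phi$, the lemma shows that $\gamma=\tilde\gamma=\phi$ when this schedule ends, at a time $T_1$. The estimator is never broadcast again. From then on $e=\tilde x-x$, so $q+e$ in (11) is the held value $\tilde q$.

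Let $\Sigma$ be the schedule for $M$, extended by waiting to length at least 1. Let $\pi$ be the final held vector when $\Sigma$ is applied to $\dot y=-M\tilde y+\mathbf 1$ from the zero state. Put $\beta=\mathbf 1-M\pi$, which has average 1, and $s=\mu/(\ell^2\max_i|\beta_i|)$. In each active phase, all agents broadcast their states once and then run $\Sigma$ twice.

An active phase has fixed length and fixed relative broadcast times. Gronwall's inequality therefore gives $\|\xi\|\le C(R_k+\alpha_k)$ on it, and likewise $R_1\le C$. Thus $\|f\|\le C\delta_k$ in (11).

Since $q(T_k)$ has zero average, the first run of $\Sigma$ annihilates the free response. Hence $\|q\|+\|\tilde q\|\le C\delta_k$ at its end and throughout the second run. During the second run, $\|x-\mathbf 1\otimes p\|\le C\delta_k$ and $\alpha=\alpha_k$, so

$$f=-\alpha_k\mathbf 1\otimes\bar g+O(\alpha_k\delta_k).$$

By Lemma 4, applied after subtracting the average, the free response of the second run ends at a consensus vector. This vector is annihilated by $M$. Superposition gives, at the end of the phase,

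$$M\tilde q=-\alpha_k(M\pi)\otimes\bar g+O(\alpha_k\delta_k).$$

By (11), $v/\alpha_k=g-\beta\otimes\bar g+O(\delta_k)$, so (12) holds. Lemma 3 and the Gronwall bound give $\|\xi\|\le C\rho^k$ throughout epoch $k$. Every epoch contains the same number of broadcasts, which proves the theorem. ■

*Remark 3:* These designs save messages rather than time. All three have $T(\varepsilon)=O(1/\varepsilon)$. The restarted threshold needs only $\mu$, $\ell$ and a lower bound on $\lambda$. Theorem 4 needs the exact weights and exact timing, and its construction bounds the broadcasts per epoch only by $N^{O(N)}$.

## IV. EXAMPLE

An exact calculation on the triangle shows what separates Theorems 2 and 4. Consider $\dot y_i=\tilde y_{i-1}-\tilde y_i$ with $y(0)=(a,b,c)$ and $a+b+c=0$.

With simultaneous broadcasts, an interval of length $\tau$ multiplies $\|y\|$ by $\sqrt{1-3\tau+3\tau^2}\ge1/2$. Reducing the disagreement by a factor $\alpha_k$ then takes at least $\log_2(1/\alpha_k)$ rounds. The following schedule instead removes it exactly with twelve broadcasts, for all $a,b,c$.

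| Time | State $y$ | Broadcasting agents | New held vector $\tilde y$ |
|---|---|---|---|
| $0$ | $(a,b,c)$ | 1, 2, 3 | $(a,b,c)$ |
| $1$ | $(c,a,b)$ | 2, 3 | $(a,a,b)$ |
| $2$ | $(-2a,a,a)$ | 1, 3 | $(-2a,a,a)$ |
| $8/3$ | $(0,-a,a)$ | 1, 2 | $(0,-a,a)$ |
| $11/3$ | $(a,0,-a)$ | 2, 3 | $(0,0,-a)$ |
| $14/3$ | $(0,0,0)$ | 3 | $(0,0,0)$ |

It can serve as $\Sigma$ in Theorem 4. Thus numbered agents achieve $O(\ln(1/\varepsilon))$ on the same graph and cost class on which no anonymous design achieves $o(\ln^2(1/\varepsilon))$.

## V. CONCLUSIONS

For the dynamics (1), the best broadcast guarantees valid on every strongly connected digraph and uniformly in the dimension have been determined up to constants. They are $1/\varepsilon$ for a common nonincreasing threshold, $\ln^2(1/\varepsilon)$ for anonymous triggers, and $\ln(1/\varepsilon)$ for numbered agents that know the graph. It remains open whether the log-squared bound holds in a fixed dimension, or for designs tuned to a single value of $\varepsilon$. The optimal dependence on the graph and the condition number is also open.
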